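# Inference from Randomized F-Pivots with Distribution-Free Error Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurate the classical $F$-test can be made by the choice of the regressors alone. For any prescribed linear hypothesis in a regression with $n$ observations and $p$ regressors, we construct a fixed design for which the size of the test is within $Cp^{\kappa}/n$ of its nominal value, at every level and for every exchangeable error distribution. Here $C$ and $\kappa$ are absolute constants, and no moments, symmetry or smoothness are assumed. No design does better than $1/(2n)$. If one design is to serve all linear hypotheses at once, then for fixed $p\ge2$ the best possible error is of order $n^{-1/2-1/(2p)}$, up to a logarithmic factor. Both upper bounds come from one Berry–Esseen type inequality for randomized pivots, conditional on their weights.

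## 1 Introduction

The subject of this paper is the accuracy of Studentized statistics whose weights are chosen independently of the data and then held fixed.

Throughout, $X=(X_1,\dots,X_n)$ is an exchangeable random vector whose coordinates are almost surely not all equal. Examples are a random sample from any continuous distribution, and a random ordering of any non-constant finite population. Its sample mean is $\bar X$, and $S_n^2=\sum(X_i-\bar X)^2/n$. Csörgő and Nasari [8] considered the randomized pivot

$$T^{(1)}=\frac{\sum_i(w_i-\bar w)X_i}{S_n\sqrt{\sum_i(w_i-\bar w)^2}}\tag{1.1}$$

with multinomial weights. They proposed that weights of total $n$ reduce the error of the normal approximation to $O(1/n)$ under a third moment condition. Their bound is $\delta+O(1/n)$ with a constant that depends on $\delta$, so it does not give this rate. For data equal to $\pm1$, the pivot avoids the interval $(0,(\sum(w_i-1)^2)^{-1/2})$, and the error is at least of order $n^{-1/2}$. This leaves the question of how much accuracy well-chosen weights can provide.

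The square of (1.1) is $nR^2$ for the regression of $X$ on the weights, so the question belongs to the linear model

$$Y=\mu\mathbf 1+W\beta+X .$$

Here $W$ is an $n\times p$ matrix of weights (the design), $(\mathbf 1,W)$ has rank $p+1$, and $n\ge p+2$. Let $A$ be a $k\times p$ matrix of rank $k\ge1$. Let $P^\perp$ project onto the orthogonal complement of the column space of $(\mathbf 1,W)$. Let $P_A$ project onto the orthogonal complement, within that column space, of $\{\mu\mathbf 1+W\beta:A\beta=0\}$. The classical pivot for $A\beta$ is

$$F_{W,A}=\frac{|P_AX|^2/k}{|P^\perp X|^2/(n-p-1)},\qquad 0/0:=0.\tag{1.2}$$

For normal samples it has Snedecor's distribution function $\mathsf F_{k,n-p-1}$. Define its worst-case errors

$$\Delta(W,A)=\sup_X\sup_{t>0}\big|P(F_{W,A}\le t)-\mathsf F_{k,n-p-1}(t)\big|,\qquad \Delta^*(W)=\sup_A\Delta(W,A).$$

The design is fixed here, and the law of $X$ may be chosen with knowledge of it. Our main results are that, for all $n$, $p$ and $A$,

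$$\frac1{2n}\le\inf_W\Delta(W,A)\le\frac{Cp^\kappa}{n},\tag{1.3}$$

and that, for $p\ge2$,

$$c_p\,n^{-\frac12-\frac1{2p}}\le\inf_W\Delta^*(W)\le C_p\,n^{-\frac12-\frac1{2p}}(\log n)^{3/2}.\tag{1.4}$$

**Remark 1.1.** Familiar weights are far from these bounds. Take $k=p$, and let $X$ be a uniformly chosen coordinate vector $e_I$. Then $R^2=nh_I/(n-1)$, where the $h_i$ are the leverages of the centered design. Hence $\Delta\ge1/2$ whenever the leverages are equal, as in a two-level factorial or a balanced one-way layout. For multinomial weights of total $n$, the pivot vanishes with probability close to $1/e$, so $\Delta$ does not tend to zero.

The closest earlier work is that of Box and Watson [7]. From permutation moments they argued that the $F$-test is insensitive to non-normal errors when the regressors themselves look normal. The bounds (1.3) and (1.4) determine how far this principle can be taken.

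Arnold [2] proved asymptotic validity of the test under finite variance. Error bounds and expansions for permutation statistics (Bolthausen [6], Schneller [18]) involve moments of the data. So do the known rates $1/n$ for weighted sums (Klartag and Sodin [15]) and for quadratic forms (Bentkus and Götze [4]). The test is exact *on average* over a spherically distributed design; see Dawid [9] and Zhang et al. [21], and see Xia et al. [20] for its robustness with random designs. That identity does not bound $\Delta$ for any one design. The tests of Lei and Bickel [16] and Wen et al. [19] are valid for a fixed design and exchangeable errors, but they replace the $F$-test by other procedures.

The paper is arranged as follows. Section 2 gives the conditional Berry–Esseen type inequality. Sections 3 and 4 describe the weights that attain (1.3) and (1.4). The proofs are in Section 5 and Appendices 1 and 2.

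We write $E_w$ for expectation over the weights; unmarked probabilities concerning a pivot are conditional on them. The letters $C,c,\kappa$ denote positive absolute constants that may change from line to line, and $C_p,c_p$ depend on $p$ only. The vector $Z$ is standard normal and independent of everything else, $\gamma_s=N(0,sI)$, and $\gamma=\gamma_1$. Matrix norms are operator norms. All suprema inside expectations reduce to suprema of Borel functions over finite-dimensional parameters, so they are universally measurable.

## 2 The rate of convergence given the weights

Let $1\le q\le p$. Let $\Lambda$ be the law of $\sqrt\rho\,O$, where $\rho$ is $\chi^2_p$ and $O$ is an independent, uniformly distributed $p\times q$ matrix with orthonormal columns. If $M$ has law $\Lambda$, then

$$Mu\ \text{ has law }\ \gamma_{|u|^2}\quad\text{for every }u\in\mathbb R^q.\tag{2.1}$$

We call $M_1,\dots,M_m$ a *stratified family* if they are independent and their laws $\Lambda_b$ satisfy $m^{-1}\sum_b\Lambda_b=\Lambda$. For $d=(d_1,\dots,d_m)\in(\mathbb R^q)^m$, put $|d|^2=\sum|d_j|^2$ and

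$$S_d=\sum_{j=1}^m\varepsilon_jM_{\pi(j)}d_j ,$$

where the random signs $\varepsilon_j$ and the uniform permutation $\pi$ are independent.

An *ellipsoid* is a set $\{z\in\mathbb R^p:|\Gamma(z-z_0)|\le1\}$, where $\Gamma$ is a possibly singular matrix. It is centered if $z_0=0$. Let $\mathcal C$ be a class of centered ellipsoids that is closed under dilations, and define

$$D(\mathcal C)=\sup_{B\in\mathcal C}\ \sup_{0<|u|\le1}\frac1{|u|^2}\Big|\frac1m\sum_{b=1}^mP\big(M_bu+\sqrt{1-|u|^2}\,Z\in B\big)-\gamma(B)\Big|.$$

This quantity involves the matrices only one at a time. The next theorem says that all their joint effects are of order $1/m$, uniformly in the coefficients.

**Theorem 2.1.** *For every stratified family and every such class $\mathcal C$,*

$$E_w\sup_{|d|=1}\sup_{B\in\mathcal C}\big|P(S_d\in B)-\gamma(B)\big|\le E_wD(\mathcal C)+\frac{Cp^\kappa}m .$$

To apply this to data, fix $a\in\{1,2\}$ and let $m=\lfloor n/(2aq)\rfloor\ge1$. Let $w_1,\dots,w_n\in\mathbb R^p$ consist of the vectors $\pm M_be_l$, $b\le m$, $l\le q$, each listed $a$ times, followed by zero vectors. The vector analogue of (1.1) is

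$$T=\frac{\sum_iw_iX_i}{S_n\sqrt n}.\tag{2.2}$$

**Corollary 2.1.** *With these weights,*

$$E_w\sup_X\sup_{B\in\mathcal C}\big|P(T\in B)-\gamma(B)\big|\le E_wD(\mathcal C)+\frac{Cp^\kappa}n .$$

**Remark 2.1.** No coefficient is required to be small. Any number of observations may dominate the sample, on any number of scales.

## 3 Randomized pivots for one linear hypothesis

First let $A_0=(I_k,0)$, so that the last $p-k$ coefficients are nuisance parameters. Assume $n\ge4kp$; for smaller $n$ the upper bound in (1.3) is trivial. Put $m=\lfloor n/(4k)\rfloor$. For $b\le m$, choose independently

- $U_b$ uniform on $((b-1)/m,\,b/m)$, and let $\rho_b$ be the $U_b$-quantile of $\chi^2_k$;
- a uniformly distributed $k\times k$ orthogonal matrix $O_b$.

Let $z_1,\dots,z_m$ run cyclically through the coordinate vectors of $\mathbb R^{p-k}$. The rows of $W$ are

$$\big(\pm\sqrt{\rho_b}\,O_be_l,\ \pm z_b\big),\qquad b\le m,\quad l\le k,\tag{3.1}$$

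with all four choices of signs, followed by zero rows. If $k=p$, the second component is absent and each row occurs twice. Randomly rotated axial points of this kind are used in numerical integration by Genz and Monahan [12].

**Theorem 3.1.** *(A) The weights (3.1) satisfy $E_w\Delta(W,A_0)\le Cp^\kappa/n$.*

*(B) For all $W$ and $A$, $\Delta(W,A)\ge1/(2n)$.*

By Markov's inequality, one draw of the weights satisfies $\Delta(W,A_0)\le Cp^\kappa/(\eta n)$ with probability at least $1-\eta$.

**Remark 3.1.** Any $A$ and any positive definite information matrix $\Sigma$ can be prescribed. The columns of (3.1) are centered and orthogonal. Scale them to unit length, and replace $W$ by $WQ\Sigma^{1/2}$, where $Q$ is orthogonal and its first $k$ rows span the row space of $A\Sigma^{-1/2}$. The pivot for $A\beta$ in the new design equals $F_{W,A_0}$. This proves (1.3). The new design has Gram matrix $\Sigma$, so under normal errors its power is that of every other centered design with this Gram matrix.

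For this design, with least squares estimates $\hat\beta$ and $\hat\sigma^2$, the usual confidence set

$$\big\{\theta:(A\hat\beta-\theta)^\top(A\Sigma^{-1}A^\top)^{-1}(A\hat\beta-\theta)\le k\hat\sigma^2\,\mathsf F^{-1}_{k,n-p-1}(1-\alpha)\big\}$$

therefore covers $A\beta$ with probability $1-\alpha+O(p^\kappa/n)$. This is uniform in $\alpha$ and in the law of $X$, and it includes Cauchy errors and errors with heavier or one-sided tails.

**Remark 3.2.** For fixed $p$, (1.3) gives the exact order in $n$. The exponent $\kappa$ produced by the proof is large, and we do not determine the optimal dependence on $p$.

## 4 Randomized pivots for all linear hypotheses

Let $p\ge2$, $n\ge2p$ and $m=\lfloor n/2\rfloor$. Divide the unit cube into $\lfloor m^{1/p}\rfloor^p$ equal cubes, ordered so that consecutive ones share a face. Cut this chain into consecutive portions $Q_1,\dots,Q_m$ of volume $1/m$. Each portion lies within two adjacent cubes.

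Choose a uniform point in each $Q_b$, independently, and obtain $M_b\in\mathbb R^p$ by applying the normal quantile function to each coordinate. This is a stratified family with $q=1$. Let $W$ have the rows $\pm M_b$, and one zero row if $n$ is odd.

**Theorem 4.1.** *(A) These weights satisfy $E_w\Delta^*(W)\le C_pn^{-1/2-1/(2p)}(\log n)^{3/2}$.*

*(B) For $p\ge2$, $n\ge p+2$ and every $W$, there is an $A$ of rank one with $\Delta(W,A)\ge c_pn^{-1/2-1/(2p)}$.*

**Remark 4.1.** Thus, when $p\ge2$, a design can make the overall $F$-test accurate to order $1/n$, while some two-sided $t$-test in the same design must be less accurate by a power of $n$. In particular, Theorem 3.1 cannot come from a normal approximation of order $1/n$ for $T$ over convex sets. It holds because, for centered balls, $D(\mathcal C)$ depends only on the lengths of the weight vectors.

The exponent in Theorem 4.1 is that of half-space discrepancy (Alexander [1]). The construction is the jittered sampling of that theory (Beck and Chen [3]).

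## 5 Proofs

Differentiating the normal density shows that, for every Borel set $B$ and $s\ge1/2$,

$$|\partial_s\gamma_s(B)|\le Cp,\qquad|\partial^2_s\gamma_s(B)|\le Cp^2.\tag{5.1}$$

### Proof of Theorem 2.1

We expand the law of $S_d$ around $\gamma$ in the manner of Hoeffding [14] and Bergström [5]. Han and Niles-Weed [13] use a related expansion for permutation mixtures. The first-order term is bounded by $D(\mathcal C)$, and the second is a degenerate $U$-process. The remaining terms are summed after a frequency cut-off adapted to $d$.

We may assume $m\ge C_0p^{\kappa_0}$ with $C_0,\kappa_0$ as large as needed, since otherwise the bound is trivial. Any given expression $C(p\log m)^\kappa$ is then at most $m^{1/6}$.

Let $\mathcal E$ be the class of intersections of two ellipsoids. For a signed measure $\nu$ put $\|\nu\|_{\mathcal E}=\sup_{B\in\mathcal E}|\nu(B)|$. As $\mathcal E$ is translation invariant,

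$$\|\nu*\nu'\|_{\mathcal E}\le\|\nu\|_{\mathcal E}\,|\nu'|(\mathbb R^p).\tag{5.2}$$

For a function $g$ of $\ell\le m$ matrices, define

$$\mathcal U_\ell g=\frac{(m-\ell)!}{m!}\sum_{b_1,\dots,b_\ell\ \rm distinct}\int g\;d\bigotimes_{i=1}^\ell(\delta_{M_{b_i}}-\Lambda).$$

Let $D_\ell$ be the supremum of $|\mathcal U_\ell g|$ over the functions

$$g(N_1,\dots,N_\ell)=f_1(N_1)\cdots f_\ell(N_\ell)\,1_B(N_1u_1+\dots+N_\ell u_\ell).\tag{5.3}$$

Here $B\in\mathcal E$, $u_i\in\mathbb R^q$, and each $f_i$ is either $1$ or a product of two matrix entries. The following lemma is proved in Appendix 1.

**Lemma 5.1.** *For $1\le\ell\le m$, $E_wD_\ell\le\big(C(p\ell)^\kappa m^{-1/2}\big)^\ell$.*

Put $\mu_{N,u}=\frac12(\delta_{Nu}+\delta_{-Nu})$. Let $\nu[u_1,\dots,u_\ell]$ be the signed measure obtained by applying $\mathcal U_\ell$ to $\mu_{N_1,u_1}*\dots*\mu_{N_\ell,u_\ell}$.

**Lemma 5.2.** *If $K$ is smooth and $\|\partial^\alpha K\|_1\le K_0R^{|\alpha|}$ for $|\alpha|\le2\ell$, then*

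$$\|\nu[u_1,\dots,u_\ell]*K\|_{\mathcal E}\le K_0D_\ell\prod_{i=1}^\ell\big(p^3\min(1,R^2|u_i|^2)\big).$$

*Proof.* The measures $\delta_{M_b}-\Lambda$ have total mass zero. For each $i$ with $R|u_i|\le1$, we may therefore replace $\mu_{N,u_i}$ by

$$\mu_{N,u_i}-\delta_0=\frac12\int_{-1}^1(1-|t|)\sum_{j,j'}(Nu_i)_j(Nu_i)_{j'}\,\partial_j\partial_{j'}\delta_{tNu_i}\,dt .$$

This is Taylor's formula, read as an identity of distributions. After expanding $(Nu_i)_j(Nu_i)_{j'}$ into products of two entries of $N$, the total absolute mass of the coefficients is at most $p^2q|u_i|^2\le p^3|u_i|^2$. For the other $i$, keep $\mu_{N,u_i}$ as an average of two point masses.

Move all derivatives onto $K$. Each resulting term is $\nu'*\partial^\alpha K$, where $\|\nu'\|_{\mathcal E}\le D_\ell$ and $|\alpha|$ is twice the number of replaced factors. Now apply (5.2). $\square$

Write $V(R)=\sum_j\min(1,R^2|d_j|^2)$ and $b_0=2p+8\log m$.

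**Lemma 5.3.** *With probability at least $1-2/m$, the weights satisfy $\max_b\|M_b\|^2\le b_0$ and*

$$\big|Ee^{i\langle\xi,S_d\rangle}\big|\le e^{-cV(|\xi|)}\quad\text{for all }|d|\le1,\ |\xi|\le m^5.\tag{5.4}$$

*Proof.* The first condition fails with probability at most $mP(\chi_p^2>b_0)\le m2^{p/2}e^{-b_0/4}\le1/m$.

Let $\zeta$ be a standard normal variable. For $s\ge1$ we have $E\sin^2(s\zeta)\ge0.43$, and hence $P(|\sin s\zeta|\ge\frac12)\ge0.18$. Also $P(\frac12\le|\zeta|\le1)\ge0.18$.

Take $m^{-7}$-nets of the sets $\{1\le|\xi|\le m^5,|u|=1\}$ and $\{|\xi|=|u|=1\}$, each with at most $m^{Cp}$ points. Apply (2.1) and Hoeffding's inequality at each point. Outside an event of probability $m^{Cp}e^{-cm}\le1/m$, at least $m/10$ indices $b$ satisfy $|\sin\langle\xi,M_bu\rangle|\ge\frac12$ at each point of the first net. Likewise, at least $m/10$ satisfy $\frac12\le|\langle\xi,M_bu\rangle|\le1$ at each point of the second.

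On the first condition, passing to a nearest net point changes $\langle\xi,M_bu\rangle$ by less than $1/4$. By homogeneity, whenever $|\xi||u|\le m^5$, at least $m/10$ indices therefore satisfy

$$|\sin\langle\xi,M_bu\rangle|\ge\tfrac18\min(1,|\xi||u|).\tag{5.5}$$

The characteristic function in (5.4) equals $E\prod_j\cos\langle\xi,M_{\pi(j)}d_j\rangle$. Order the $|d_j|$ decreasingly, and reveal $\pi(j)$ successively for $j\le m/20$. At each step, (5.5) holds for $b=\pi(j)$ and $u=d_j$ with conditional probability at least $1/20$. The modulus is thus at most $\prod_{j\le m/20}(1-c\min(1,|\xi|^2|d_j|^2))$. These indices account for a fixed fraction of $V(|\xi|)$, which gives (5.4). $\square$

We work on the event of Lemma 5.3. Its complement contributes at most $2/m$ to the expectation in the theorem.

*Step 1: smoothing.* Put $\tau=m^{-4}$ and

$$\eta=\sup_{|d|^2=1-\tau^2}\ \sup_{B\in\mathcal C}|P(S_d+\tau Z\in B)-\gamma(B)|.$$

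We claim that the supremum in the theorem is at most $\eta+C/m$. Let $|d|=1$, $B=\{|\Gamma z|\le1\}$ and $S'=\sqrt{1-\tau^2}S_d+\tau Z$. If $\|\Gamma\|\le m$ and $|Z|\le m$, then

$$S'\in(1-2m^{-2})B\ \Longrightarrow\ S_d\in B\ \Longrightarrow\ S'\in(1+m^{-2})B.$$

Since $P(|Z|>m)\le p/m^2$, (5.1) proves the claim for these $B$. If $\|\Gamma\|>m$, then $B$ is contained in a dilate whose matrix has norm $m$. That dilate has $\gamma$-measure at most $1/m$, so both probabilities are at most $\eta+C/m$.

*Step 2: the expansion.* Now let $|d|^2=1-\tau^2$, with $|d_1|\ge|d_2|\ge\cdots$. By (2.1),

$$\mu_{M_b,d_j}=\gamma_{|d_j|^2}+\int\mu_{N,d_j}\,(\delta_{M_b}-\Lambda)(dN).$$

Convolving over $j$ and averaging over $\pi$ gives the exact identity

$$\mathcal L(S_d+\tau Z)=\sum_{J\subset\{1,\dots,m\}}\nu_J*\gamma_{s_J},\qquad\nu_J=\nu[d_j,\,j\in J],\quad s_J=1-\sum_{j\in J}|d_j|^2.\tag{5.6}$$

The empty set contributes $\gamma$. On $B\in\mathcal C$, the singletons contribute at most $\sum_j|d_j|^2D(\mathcal C)\le D(\mathcal C)$ in absolute value.

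For $|J|=2$, apply Lemma 5.2 to the density of $\gamma_{s_J}$, with $R=s_J^{-1/2}$. This gives

$$\sum_{|J|=2}\|\nu_J*\gamma_{s_J}\|_{\mathcal E}\le Cp^6D_2\sum_{|J|=2}\prod_{j\in J}\min(1,|d_j|^2/s_J).$$

The last sum is less than $8$:

- The set $\{1,2\}$ gives at most $1$.
- For $J=\{1,j\}$ with $j\ge3$, we have $s_J\ge\frac12\sum_{i\ge2}|d_i|^2$, so these sets give at most $2$.
- For $1\notin J$, we have $s_J\ge|d|^2/3$, so these sets give at most $9/2$.

By Lemma 5.1, the second-order terms are bounded, uniformly in $d$, by a variable of expectation at most $Cp^\kappa/m$.

*Step 3: the cut-off.* Let $\mathcal R$ be the sum of the terms of (5.6) with $|J|\ge3$. Put $L_0=C_1p\log m$, and let $R$ be the largest number in $[1,m^5]$ with $V(R)\le L_0$.

For $|J|\le2$, the Fourier transform of $\nu_J*\gamma_{s_J}$ is bounded by $4e^{-s_J|\xi|^2/2}$, and

$$s_J|\xi|^2\ge\tau^2|\xi|^2+V(|\xi|)-2.$$

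Subtract these terms from the left side of (5.6) and use (5.4). We obtain $|\hat{\mathcal R}(\xi)|\le Cm^2e^{-cL_0}$ for $R<|\xi|\le m^5$, and $|\hat{\mathcal R}(\xi)|\le Cm^2e^{-\tau^2|\xi|^2/2}$ for $|\xi|>m^5$. For a large absolute constant $C_1$, it follows that

$$\int_{|\xi|>R}|\hat{\mathcal R}(\xi)|\,d\xi\le m^{-4p}.\tag{5.7}$$

Let $B_r$ be the centered ball of radius $r$. Define a kernel of de la Vallée Poussin type by

$$\hat K=1_{B_{(p+1)R}}*1_{B_{pR}}\big/\operatorname{vol}(B_{pR}).$$

Then $0\le\hat K\le1$, with $\hat K=1$ on $B_R$ and $\hat K=0$ outside $B_{3pR}$. The Cauchy–Schwarz inequality and Plancherel's theorem give $\|K\|_1\le(1+1/p)^{p/2}\le2$. Bernstein's inequality for band-limited functions then gives $\|\partial^\alpha K\|_1\le2(3pR)^{|\alpha|}$ for all $\alpha$.

By (5.7), $\mathcal R-\mathcal R*K$ has a density bounded by $m^{-4p}$. The left side of (5.6), and each term with $|J|\le2$, is a signed mixture of normal laws with total absolute weight at most $4$. These normal laws have covariance at most $I$ and means of norm at most $\sqrt{mb_0}\le m$. Hence $|\mathcal R|(B_{m^2}^c)\le Cp/m^2\le1/m$. Since $B\cap B_{m^2}\in\mathcal E$ and $\operatorname{vol}(B_{m^2})\le m^{3p}$, we conclude that

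$$|\mathcal R(B)|\le\|\mathcal R*K\|_{\mathcal E}+2/m,\qquad B\in\mathcal C.$$

*Step 4: summation.* Put $\Theta=9p^5L_0$, so that $p^3V(3pR)\le\Theta$. By (5.2) and Lemma 5.2,

$$\|\mathcal R*K\|_{\mathcal E}\le2\sum_{\ell=3}^mD_\ell\frac{\Theta^\ell}{\ell!}.$$

The right side does not depend on $d$. Let $L=\lceil2e^2b_0\Theta\rceil$. Since $|f_i(N)|\le1+\|N\|^2$, on our event $D_\ell\le(2b_0)^\ell$. The terms with $\ell>L$ therefore sum to at most $2\sum_{\ell>L}e^{-\ell}\le2/m$.

For the other terms we use Lemma 5.1. As $C(pL)^\kappa\Theta\le m^{1/6}$, their expected sum is at most $2\sum_{\ell\ge3}m^{-\ell/3}\le4/m$. Together with Steps 1–3, this proves the theorem. $\square$

### Proof of Corollary 2.1

We may assume $n\ge4$. By exchangeability, it is enough to treat $T=\sum_iw_iy_i$, where $y$ is a random ordering of a fixed vector with $\sum y_i=0$ and $\sum y_i^2=1$.

Collect the rows belonging to $M_b$ to write $T=\sum_bM_bu_b$. The $l$th coordinate of $u_b$ is the signed sum of the $y_i$ on the $2a$ rows $\pm M_be_l$. The law of $u=(u_1,\dots,u_m)$ is invariant under permutations and sign changes of the $u_b$, because these are induced by permutations of $y$. Thus $T$ has the law of $S_u$, with $u$ independent of $(\varepsilon,\pi)$.

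Put $\sigma^2=|u|^2$ and condition on $u$. Since $\mathcal C$ is closed under dilations, $|P(T\in B)-E\gamma_{\sigma^2}(B)|$ is at most the supremum in Theorem 2.1. Here $\gamma_0=\delta_0$.

It remains to compare $E\gamma_{\sigma^2}$ with $\gamma$. We have

$$\sigma^2-1=-\sum_{\text{zero rows}}y_i^2+\sum_{i\sim i'}\pm y_iy_{i'},$$

where $i\sim i'$ means distinct rows with the same $(b,l)$. There are fewer than $4p$ zero rows, so the first sum has first and second moments at most $4p/n$. In the second sum each row has at most three partners. The constraints on $y$ give

$$|Ey_1y_2|=\frac1{n(n-1)},\qquad|Ey_1^2y_2y_3|\le Ey_1^2y_2^2\le\frac1{n(n-1)},\qquad Ey_1y_2y_3y_4=-\frac{3Ey_1^2y_2y_3}{n-3}.$$

It follows that $|E\sigma^2-1|+E(\sigma^2-1)^2\le Cp/n$.

By (5.1), the first-order Taylor expansion of $\gamma_s(B)$ at $s=1$ has remainder at most $Cp^2(s-1)^2$ for $s\ge1/2$. The same bound holds for $s<1/2$ because probabilities are bounded. Hence $|E\gamma_{\sigma^2}(B)-\gamma(B)|\le Cp^3/n$. $\square$

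### Proof of Theorem 3.1

Part (B) is proved in Appendix 2. For (A), apply Corollary 2.1 in dimension $k$, with $q=k$, $a=2$ and $M_b=\sqrt{\rho_b}\,O_b$. Let $\mathcal C$ be the class of centered balls.

*The first-order term.* We show that $E_wD(\mathcal C)\le Ck/m$. Fix a ball $B_r$ and put $s=|u|^2$. The probability in the definition of $D(\mathcal C)$ is $\Psi(\rho_b)$, where

$$\Psi(\rho)=P\big(|\sqrt{s\rho}\,e_1+\sqrt{1-s}\,Z|\le r\big),\qquad E\Psi(\chi_k^2)=\gamma(B_r).$$

The function $\Psi$ is monotone with values in $[0,1]$. The empirical distribution function of the $\rho_b$ is within $1/m$ of that of $\chi^2_k$. So the values $s>1/2$ contribute at most $2/m$ to $D(\mathcal C)$.

For $s\le1/2$, use the Poisson representation of the noncentral chi-square law:

$$\Psi(\rho)=\sum_{j\ge0}e^{-\lambda\rho}\frac{(\lambda\rho)^j}{j!}\,c_j,\qquad\lambda=\frac s{2(1-s)}\le s,\quad c_j=P(\chi^2_{k+2j}\le t),\quad t=\frac{r^2}{1-s}.$$

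The differences $c_j-c_{j+1}=e^{-t/2}(t/2)^{k/2+j}/\Gamma(k/2+j+1)$ lie in $[0,1]$, are unimodal in $j$, and tend to zero. Therefore $\Psi'(\infty)=0$ and

$$\int_0^\infty|\Psi''|\le\lambda\sum_j|c_{j+2}-2c_{j+1}+c_j|\le2s.$$

Since $\Psi(\rho)=\Psi(0)-\int_0^\infty\min(y,\rho)\Psi''(y)\,dy$, we obtain

$$D(\mathcal C)\le\frac{2(1+H)}m,\qquad H=\sup_y\Big|\sum_b\big(\min(y,\rho_b)-E_w\min(y,\rho_b)\big)\Big|.$$

Strata below $y$ contribute $\rho_b-E_w\rho_b$ to this sum, and strata above $y$ contribute zero. The one remaining stratum contributes at most $|\rho_b-E_w\rho_b|+E_w|\rho_b-E_w\rho_b|$ in absolute value. Doob's inequality gives $E_wH\le4(\sum_b\operatorname{Var}\rho_b)^{1/2}$.

Let $G$ and $g$ be the distribution function and density of $\chi_k^2$. The density increases up to $(k-2)_+$ and decreases afterwards, and $(\log g)'\le-1/4$ beyond $2k$. Thus $\min(G,1-G)\le6kg$. Consequently $\rho_b$ is a $6k$-Lipschitz function of $\log(U_b/(1-U_b))$, and

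$$\operatorname{Var}\rho_b\le Ck^2\big(b^{-2}+(m+1-b)^{-2}\big).$$

Hence $E_wH\le Ck$, as required.

Let $T$ be (2.2) for the first $k$ columns of $W$. Corollary 2.1 now yields

$$\eta_W:=\sup_X\sup_\theta\big|P(|T|^2\le\theta)-G(\theta)\big|,\qquad E_w\eta_W\le Ck^\kappa/n.\tag{5.8}$$

*The denominator.* Let $y$ be as in the preceding proof, and let $W_2$ consist of the last $p-k$ columns of $W$. Let $\xi/n$ be the squared length of the projection of $y$ on their span, with $\xi=0$ if $k=p$. All columns are centered and orthogonal, and the first $k$ have equal length. Therefore

$$\{F_{W,A_0}\le t\}=\{|T|^2\le\theta(1-\xi/n)\},$$

where $\theta>0$ depends only on $W$ and $t$.

Each column of $W_2$ has squared length at least $n/(4p)$, so $\xi\le4p|W_2^\top y|^2$. Pair the rows of (3.1) that differ only in the second sign, and condition on the unordered values of $y$ in every pair. Then $T$ is fixed, while $W_2^\top y$ is a sum of vectors with independent signs and total squared length at most $2$. Its conditional fourth moment is at most $12$. Hence $P(\xi>v\mid T)\le Cp^2/v^2$.

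By (5.1), $G(\theta)-G(\theta(1-v))\le Ckv$ for every $v>0$. Splitting according to $\xi\le1$ and $2^{j-1}<\xi\le2^j$, $j\ge1$, gives

$$0\le P(|T|^2\le\theta)-P(F_{W,A_0}\le t)\le Cp^2\sum_{j\ge0}4^{-j}\Big(2\eta_W+\frac{Ck2^j}n\Big).$$

So $|P(F_{W,A_0}\le t)-G(\theta)|\le Cp^2(\eta_W+k/n)$ for every $X$. This applies also to a normal sample, for which the probability is $\mathsf F_{k,n-p-1}(t)$. The triangle inequality and (5.8) prove (A). $\square$

### Proof of Theorem 4.1

Part (B) is proved in Appendix 2. For (A), let $\mathcal C$ be the class of all centered ellipsoids. The design has full rank almost surely.

With $y$ as above, $|P_Ay|^2$ and $1-|P^\perp y|^2$ are non-negative quadratic forms in $T=W^\top y$. Hence $\{F_{W,A}\le t\}=\{T\in B\}$ for some $B\in\mathcal C$ that depends only on $W$, $A$ and $t$. Comparing with a normal sample and using Corollary 2.1 with $q=a=1$, we get

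$$E_w\Delta^*(W)\le2E_wD(\mathcal C)+C_p/n.$$

Moreover $D(\mathcal C)\le Cp^3D_1$. This follows from Lemma 5.2 when $u^2\le1/2$, and from (5.2) otherwise.

Let $\nu=m^{-1}\sum_b\delta_{M_b}-\gamma$, and let $\delta$ be the supremum of $|\nu(B)|$ over intersections of three ellipsoids. A product of two coordinates is a combination of two squares $\langle v,z\rangle^2$ with $v=e_i\pm e_j$. For $B\in\mathcal E$,

$$\int_B\langle v,z\rangle^2\,d\nu=\int_0^\infty\nu\big(B\setminus\{\langle v,z\rangle^2\le t\}\big)\,dt.$$

The integrand is at most $2\delta$ in absolute value. It is also at most $|\nu|(\langle v,z\rangle^2>t)$, whose expectation is at most $4e^{-t/8}$. Splitting the integral at $8\log m$ gives $E_wD_1\le C_p(E_w\delta\,\log m+1/m)$.

To bound $\delta$, let $M_b'$ be independent copies of the $M_b$. Let $N_B$ count the indices with $1_B(M_b)\ne1_B(M'_b)$. Our sets form a Vapnik–Chervonenkis (VC) class, so they induce at most $m^{C_p}$ patterns on these points. Symmetrization and the sub-Gaussian maximal inequality give

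$$mE_w\delta\le C_p\big(\log m\;E_w\sup_BN_B\big)^{1/2}.$$

The same argument, applied to the indicators that make up $N_B$, gives

$$E_w\sup_BN_B\le\sup_BE_wN_B+C_p\big(\log m\;E_w\sup_BN_B\big)^{1/2}.$$

Let $\tilde B$ be the image of $B$ in the unit cube. As $B$ is convex, $\tilde B$ meets each axis-parallel line in an interval. Hence $\operatorname{vol}(\tilde B\triangle(\tilde B+h))\le2p|h|_\infty$. The cells $Q_b$ have diameter at most $r=2/\lfloor m^{1/p}\rfloor$ in the maximum norm, so

$$E_wN_B\le m^2\int_{|h|_\infty\le r}\operatorname{vol}\big(\tilde B\triangle(\tilde B+h)\big)\,dh\le C_pm^{1-1/p}.$$

Thus $E_w\sup_BN_B\le C_pm^{1-1/p}$, and $E_w\delta\le C_pm^{-1/2-1/(2p)}\sqrt{\log m}$. This proves (A). $\square$

## 6 Appendix 1

We prove Lemma 5.1. For identically distributed variables and fixed $\ell$, bounds of this kind are standard (Nolan and Pollard [17], de la Peña and Giné [10]). We adapt their method to stratified families and keep track of $\ell$.

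There are at most $(2p^4)^\ell$ choices of the $f_i$ in (5.3), so we may fix them. Also $m!/(m-\ell)!\ge(m/e)^\ell$. It therefore suffices to bound the expected supremum of the unnormalized sum by $(C(p\ell)^\kappa\sqrt m)^\ell$.

*Removing the stratum means.* Write $\delta_{M_b}-\Lambda=\alpha_b+\lambda_b$, where $\alpha_b=\delta_{M_b}-\Lambda_b$ and $\lambda_b=\Lambda_b-\Lambda$. Then $\sum_b\lambda_b=0$.

Consider sums of the following type. The $\ell$ arguments of $g$ are divided into groups, and the groups receive distinct summation indices. Each argument is designated to be integrated against $\alpha_b$ or against $\lambda_b$, where $b$ is the index of its group. We start with $2^\ell$ such sums, in which all groups are singletons.

Suppose that a group consists of a single $\lambda$-argument. Summing its index over the values unused by the other groups gives minus the sum over the used values. This replaces the sum by fewer than $\ell$ sums, in each of which that argument has joined another group.

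Repeating this, we reach at most $(2\ell)^\ell$ signed sums. In each, some number $r$ of groups contain exactly one $\alpha$-argument. The other $r'$ groups contain no $\alpha$-argument and at least two $\lambda$-arguments. In particular,

$$r+2r'\le\ell.\tag{6.1}$$

*Decoupling and symmetrization.* Fix one such sum. Denote the indices of the two kinds of groups by $\mathbf b=(b_1,\dots,b_r)$ and $\mathbf b'$. If $r\ge1$, color $1,\dots,m$ independently and uniformly with $r$ colors. The sum equals $r^r$ times the average over colorings of its restriction to those $\mathbf b$ in which $b_i$ has color $i$. Fix a coloring.

For each $\lambda$-argument, write $\lambda_b$ as the expected difference of point masses at new independent matrices with laws $\Lambda_b$ and $\Lambda$. Apply Jensen's inequality, and then symmetrize the $\alpha$-arguments one color at a time. At the cost of a factor $2^\ell$, it remains to bound

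$$E\sum_{\mathbf b'}\sup_g\Big|\sum_{\mathbf b}\varepsilon_{b_1}\cdots\varepsilon_{b_r}\,g\big(N_{1,b(1)},\dots,N_{\ell,b(\ell)}\big)\Big|.\tag{6.2}$$

Here $b(j)$ is the index of the group containing argument $j$. The signs are independent of the matrices, and for each $j$ the laws of $N_{j,1},\dots,N_{j,m}$ average to $\Lambda$.

*Chaining.* Condition on the matrices and fix $\mathbf b'$. The inner sum is a Rademacher chaos of degree $r$. Its coefficients are $a_{\mathbf b}=\prod_jf_j(N_{j,b(j)})$ times the indicator in (5.3). Put $\|a\|^2=\sum_{\mathbf b}a_{\mathbf b}^2$.

The indicator is defined by two quadratic inequalities in $\ell pq$ variables, so its class has VC dimension $v\le C\ell^2p^4$. By Dudley's entropy bound [11], the coefficient vectors have Euclidean $2^{-j}\|a\|$-nets with at most $2^{Cv(j+1)}$ points.

By Bonami's inequality (see [10]), the $L^s$ norm of such a chaos is at most $s^{r/2}$ times its $L^2$ norm, for $s\ge2$. The expected maximum of $N$ of them, each of $L^2$ norm at most $\sigma$, is therefore at most $e\sigma(2+\log N)^{r/2}$. Chaining along the nets bounds the expected supremum by

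$$C\|a\|\sum_{j\ge0}2^{-j}\big(Cv(j+1)\big)^{r/2}\le(Cv\ell)^{\ell/2}\|a\|.$$

Finally, put $\omega_{j,b}=1+\|N_{j,b}\|^2$. Drop the restrictions on the indices and apply Hölder's inequality within each group. This gives

$$\sum_{\mathbf b'}\|a\|\le m^{r/2+r'}\prod_{j=1}^\ell\Big(\frac1m\sum_b\omega_{j,b}^{2\ell}\Big)^{1/(2\ell)}.$$

By (6.1) and Hölder's inequality again, the expectation is at most

$$m^{\ell/2}\big(E(1+\chi_p^2)^{2\ell}\big)^{1/2}\le m^{\ell/2}\big(C(p+\ell)\big)^\ell.$$

Every factor incurred along the way is at most $(C(p\ell)^\kappa)^\ell$, and the lemma follows. $\square$

## 7 Appendix 2

Both lower bounds use $X=e_I$, with $I$ uniform on $\{1,\dots,n\}$. Call $i$ *regular* if $P^\perp e_i\ne0$. At most $p+1$ indices are not regular.

### Proof of Theorem 3.1 (B)

A regular index exists, since $n\ge p+2$. So the pivot has an atom of mass at least $1/n$ at a finite point. The reference distribution function is continuous, and hence $\Delta\ge1/(2n)$. $\square$

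### Proof of Theorem 4.1 (B)

We use a test function supported on empty cells, a familiar device in discrepancy theory [3].

Let the columns of $U$ be an orthonormal basis of the column space of the centered design. Put $z_i=\sqrt{n-p-1}\,U^\top e_i/|P^\perp e_i|$ for regular $i$, and $z_i=0$ otherwise. Hypotheses of rank one correspond to unit vectors $v\in\mathbb R^p$, and the pivot equals $\langle v,z_I\rangle^2$ when $I$ is regular.

Let $\nu$ be the uniform law on the $2n$ points $\pm z_i$, minus the spherical Student law on $\mathbb R^p$ with $n-p-1$ degrees of freedom. Both laws are symmetric, so

$$\delta:=\sup_{|v|=1}\sup_t|\nu(\langle v,z\rangle\le t)|\le\sup_{\operatorname{rank}A=1}\Delta(W,A)+\frac{p+1}n.\tag{7.1}$$

Divide $[0,1]^p$ into cubes of side $h=1/\lceil(4n)^{1/p}\rceil$. At least half of them have no point $\pm z_i$ in their interior. In each of these, place a rescaled copy of one fixed smooth non-negative bump of height one, and let $g$ be the sum. The Student density is at least $c_p$ on $[0,1]^p$, so $|\int g\,d\nu|\ge c_p$.

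The functions $g$ and $z\mapsto\langle e_j,z\rangle g(z)$ have $L^2$ norms at most $C_p$. Their Sobolev norms of order $p+1$ are at most $C_ph^{-p-1}$. By the Cauchy–Schwarz inequality,

$$\int(1+|\xi|)^{p+1}\big(|\hat g|^2+|\nabla\hat g|^2\big)\,d\xi\le C_ph^{-p-1}.\tag{7.2}$$

Fourier inversion in polar coordinates gives $g(z)=\int_{|v|=1}g_v(\langle v,z\rangle)\,dv$, where $\hat g_v(s)$ is a constant multiple of $|s|^{p-1}\hat g(sv)$. Put $\psi_v(s)=s|s|^{p-1}\hat g(sv)$. Then

$$\|g_v'\|_1\le C\|(1+|t|)g_v'\|_2\le C_p\big(\|\psi_v\|_2+\|\psi_v'\|_2\big).$$

Integrate over $v$, return to Cartesian coordinates, and use (7.2). This gives $\int\|g_v'\|_1\,dv\le C_ph^{-(p+1)/2}$. Integration by parts in each direction now yields

$$c_p\le\Big|\int g\,d\nu\Big|\le\delta\int\|g_v'\|_1\,dv\le C_p\,\delta\,h^{-(p+1)/2}.$$

Thus $\delta\ge c_pn^{-1/2-1/(2p)}$. Since $p\ge2$, (7.1) proves the assertion for large $n$. Theorem 3.1 (B) covers the remaining $n$. $\square$

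**Remark 7.1.** Both lower bounds persist if only continuous i.i.d. errors are allowed. Take $X_i=\exp(U_i/\epsilon)$ with independent uniform $U_i$. As $\epsilon\to0$, $X/\max_iX_i$ converges to $e_I$, and the pivots converge whenever $I$ is regular.
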